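\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Rg}{\mathcal R}
\newcommand{\Nl}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\hP}{\widehat P}
\newcommand{\hQ}{\widehat Q}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{center}
{\LARGE\bf The Diagonally Weighted Moore--Penrose Inverse in a Number of Matrix Products Doubly Logarithmic in the Weights\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract.}
Let $M$ and $N$ be positive diagonal weights with condition numbers at most $\omega$, let $\|A\|\le1$, and let a bound $\kappa\ge\|A^\dag_{MN}\|$ be given. From their standard initial matrix, hyperpower iterations for the weighted Moore--Penrose inverse $A^\dag_{MN}$ need $\Omega(\log\omega)$ matrix products in the worst case, whatever their efficiency index. We reduce the dependence on the weights exponentially. In exact arithmetic our algorithm approximates $A^\dag_{MN}$ within $\epsilon$ by using
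$O(\log\kappa+\log\log(\omega/\epsilon))$
products, for matrices of any size and rank, with no pivoting and no rank decisions. We also prove that every division-free scheme needs at least
$\log_2\kappa+\log_2\log(\omega/\epsilon)-O(1)$
products in the worst case over all sizes. Thus the new bound is optimal up to a constant factor.

\section{The Subject, Motivation, Earlier Work, and New Results}

\subsection{Weighted inverses: some applications}
Weighted least squares problems with widely varying diagonal weights arise in interior point methods, in electrical networks, and in finite element models with high contrast \cite{Vavasis}. Their normal equations can be extremely ill-conditioned while the solution operator stays moderate. Indeed, for a fixed matrix $A$ of full column rank, the supremum $\chi(A)$ of the norms $\|(A^*MA)^{-1}A^*M\|$ over all positive diagonal $M$ is finite \cite{Stewart,Todd}. We ask how much an algorithm based on matrix multiplication has to pay for the spread of the weights.

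\subsection{Weighted Moore--Penrose inverse and the cost of computing it}
We write $\Rg(A)$ for the range, $\Nl(A)$ for the null space, and $\|A\|$ for the spectral norm of a matrix $A$. A \emph{projector} is any idempotent matrix. Inequalities between Hermitian matrices refer to the semidefinite order.

For $A\in\mathbb C^{m\times n}$ and Hermitian positive definite $M$ and $N$, the matrix $X=A^\dag_{MN}$ is the unique solution of
\begin{equation}\label{def}
AXA=A,\quad XAX=X,\quad (MAX)^*=MAX,\quad (NXA)^*=NXA.
\end{equation}
It is the outer inverse of $A$ that has the range and the null space of $G=N^{-1}A^*M$ \cite{BG}.

\medskip
\noindent{\bf The problem.} Fix $\kappa\ge2$, $\omega\ge1$, $0<\epsilon\le1/4$, and positive diagonal matrices $M$ and $N$ with condition numbers at most $\omega$. For every $A$ such that
\begin{equation}\label{class}
\|A\|\le1,\qquad \|A^\dag_{MN}\|\le\kappa,
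\end{equation}
compute a matrix $\widetilde X$ with $\|\widetilde X-A^\dag_{MN}\|\le\epsilon$.
\medskip

A \emph{scheme} for this problem is a fixed sequence of products of matrices of order at most $\max(m,n)$. Each factor, and the output, is a real-affine function of $A$ and of the earlier products. The coefficients may depend on $M,N,\kappa,\omega,\epsilon$, but not on $A$. Arithmetic is exact, and as in \cite{PSZ} we count only the products. Our lower bound allows arbitrary affine functions. Our algorithm only adds, scales, copies and conjugates entries, at the cost of $O(m^2+n^2)$ operations per product.

\subsection{The known algorithms}
The hyperpower iteration of order $p$ is
\begin{equation}\label{hyper}
X_{j+1}=X_j(I+R_j+\dots+R_j^{p-1}),\qquad R_j=I-AX_j .
\end{equation}
Pan, Soleymani and Zhao \cite{PSZ} perform a loop of order 18 with seven products. They apply it, with $X_0=\alpha G$, to all outer inverses, the weighted Moore--Penrose inverse among them. Higher efficiency indices have been reported since, e.g., in \cite{PKR,Sao}. Acceleration by scalar parameters is studied in \cite{PS,CT}.

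For $M=N=I$ these methods have a cost of the right order. Let $b\ge2$, let the nonzero singular values of a matrix $B$ lie in $[1/b,b]$, and apply \eqref{hyper} to $B$ with $X_0=B^*/b^2$. The singular value decomposition gives
\begin{equation}\label{basic}
\|X_j-B^\dag\|\le b\exp(-p^j/b^4).
\end{equation}
Hence $O(\log b+\log\log(1/\xi))$ products yield the accuracy $\xi$.

With weights the picture changes. Take $N=I$ and a unitary $A$, so that $\|A^\dag_{MN}\|=1$. Consider any iteration $X_{j+1}=X_jq_j(AX_j)$, where the polynomials $q_j$ depend only on $\omega$ and $X_0=\alpha G$. After $c$ products it outputs $A^*\phi(M)$, where $\phi(0)=0$ and $\deg\phi\le2^c$. Accuracy $1/2$ for all $I\le M\le\omega I$ means that $|1-\phi|\le1/2$ on $[1,\omega]$. By the extremal property of Chebyshev polynomials this forces $\deg\phi\ge(\sqrt\omega-1)/3$. Therefore $c\ge\frac12\log_2\omega-O(1)$, however well the loop is factorized.

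The closest work on widely varying weights uses other means. The methods of \cite{Vavasis,HV} are direct and have error bounds independent of the weights. The Krylov method of \cite{BV} assumes that the weights fall into a few layers. A basis of maximal weight yields a preconditioner whose quality is bounded in terms of $\|A\|\chi(A)$ \cite{MOT}, but this basis is found by tests of linear independence. Moreover $\chi(A)$ can be arbitrarily larger than the norm of the inverse for the given weights, which is all that \eqref{class} bounds. Finally, algorithms based on the characteristic polynomial \cite{Csanky} are insensitive to conditioning, but their number of products grows with the dimension.

\subsection{Our results}
We solve the problem of Section 1.2 by using
\[
O\bigl(\log\kappa+\log\log(\omega/\epsilon)\bigr)
\]
products, with an absolute implied constant (Theorem \ref{main}). We assume nothing about gaps between the weights or about the submatrices of $A$. We know of no earlier dimension-free bound under \eqref{class} that is sublogarithmic in $\omega$.

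Conversely, for $\kappa\ge12$ and $\epsilon<1/16$ there are weights, of order $O(\kappa\log(\omega/\epsilon))$, for which every scheme uses at least
$\log_2\kappa+\log_2\ln(\omega/(4\epsilon))-6$
products (Theorem \ref{lower}). So the weights cannot be removed from the bound. Up to a constant factor, a spread $\omega$ costs as much as dividing the tolerance by $\omega$.

The algorithm rests on the following observation. The unknown projector $P=AA^\dag_{MN}$ satisfies $MPM^{-1}=P^*$. Hence $P$ stays bounded under a huge diagonal similarity and must be nearly triangular. A triangular change of basis brings $P$ close to a projector that we can compute. Truncating the latter reveals a complement of $\Rg(A)$ that remains well separated from $\Rg(A)$ when we apply a fixed power of the weights. This use of triangular factorization is in the spirit of Arveson's work on nest algebras \cite{Arveson}, although we need none of its results.

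\subsection{Organization of the paper}
Section 2 describes the algorithm, and Section 3 analyzes its main procedure. Section 4 supplies the triangular preconditioner used by this procedure. We count the products in Section 5, prove the lower bound in Section 6, and discuss limitations in Section 7.

\section{Our Algorithm}

Write $X=A^\dag_{MN}$, $P=AX$ and $P^\circ=I-XA$. By \eqref{def},
\begin{equation}\label{reduce}
A^\dag=(A^\dag A)X(AA^\dag),\qquad X=(I-P^\circ)A^\dag P .
\end{equation}
The first identity gives $\|A^\dag\|\le\kappa$. Thus iteration \eqref{hyper} quickly computes $A^\dag$, and with it the orthogonal projectors $AA^\dag$ onto $\Rg(A)$ and $I-A^\dag A$ onto $\Nl(A)$.

The projectors $P$ and $P^\circ$ have these same two ranges. Their norms are at most $2\kappa$, and $MP$ and $NP^\circ$ are Hermitian. We use no other properties of them, so it suffices to describe the computation of $P$.

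Scale and reorder the weights so that $M=\diag(m_r)$ with $\omega\ge m_1\ge m_2\ge\dots\ge1$. Put
\begin{equation}\label{W}
a_r=\lfloor\tfrac1{10}\log_2m_r\rfloor,\qquad W=\diag(2^{a_r}),\qquad M^{1/2}=\Delta W^5 .
\end{equation}
Then $I\le\Delta\le32I$ and $0\le a_r\le k$ for $k=\lfloor\frac1{10}\log_2\omega\rfloor$. The indices with a common value of $a_r$ form a \emph{layer}. Block triangularity refers to the partition into layers.

Let $K=2^{11}\kappa$. Let $h=2^d$ be the least power of two with $h\ge\max(2^{16}K,\,k+1)$, and put
\[
\eta=h^{-3},\qquad \gamma=(176h^4)^{-2}.
\]
The \emph{truncation} $\tau(Z)$ of a matrix $Z$ replaces by zero the entries $z_{rs}$ with $a_r-a_s>d$.

\medskip
\noindent{\bf Procedure STEP.} The input is the orthogonal projector $Q$ onto a subspace $L$.
\begin{enumerate}
\item Put $S=Q+\eta(I-Q)$. Compute a block lower triangular matrix $T$ such that the singular values of $TS$ lie in $[3/4,3/2]$. Compute $T^{-1}$.
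\item Put $\hQ=TQT^{-1}$ and $Y_0=\tau(\hQ)$.
\item Iterate $Y_{j+1}=3Y_j^2-2Y_j^3$, and let $F=\lim_jY_j$.
\item Compute $P'=I-\lim_j(I-\hQ F)^{2^j}$.
\item Put $B=WT^{-1}P'TW^{-1}$, and output $Q'=I-\lim_j(I-\gamma BB^*)^{2^j}$.
\end{enumerate}
\medskip

Stage 3 is McWeeny's purification \cite{McWeeny}. Stage 4 is iteration \eqref{hyper} with $p=2$ for an outer inverse of the identity matrix. We shall see that $Q'$ is the orthogonal projector onto $WL$.

The algorithm applies STEP five times, starting from $AA^\dag$, and obtains the orthogonal projector $Q_5$ onto $W^5\Rg(A)$. It then applies the iteration of stage 5 to $B=\Delta Q_5\Delta^{-1}$. This gives the orthogonal projector $\Pi$ onto $M^{1/2}\Rg(A)$. Since $M^{1/2}PM^{-1/2}$ is a Hermitian projector with the same range,
\begin{equation}\label{final}
P=M^{-1/2}\,\Pi\,M^{1/2}.
\end{equation}

\section{Convergence and Error Analysis}

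For real $\theta$ write $\|Z\|_\theta=\|W^\theta ZW^{-\theta}\|$. In particular $\|Z\|_0=\|Z\|$.

\begin{lem}\label{trunc}
For every matrix $Z$ and for $\theta\in\{0,1\}$,
\[
\|\tau(Z)\|_\theta\le2h\|Z\|,\qquad \|Z-\tau(Z)\|_\theta\le h^{-5}\|Z\|_6 .
\]
If $Z$ is block lower triangular, then $\|Z\|_\theta\le2\|Z\|$ for all $\theta\ge1$.
\end{lem}

\begin{proof}
Let $Z^{[j]}$ retain the entries of $Z$ with $a_r-a_s=j$. For the unitary matrices $U_t=\diag(e^{ia_rt})$ we have
\[
Z^{[j]}=\frac1{2\pi}\int_0^{2\pi}e^{-ijt}\,U_tZU_t^*\,dt .
\]
Hence $\|Z^{[j]}\|\le\|Z\|$. Since $W^\theta Z^{[j]}W^{-\theta}=2^{j\theta}Z^{[j]}$, the same bound applied to $W^6ZW^{-6}$ gives $\|Z^{[j]}\|\le2^{-6j}\|Z\|_6$.

Now $\tau(Z)=\sum_{j\le d}Z^{[j]}$. This sum has at most $2k+1\le2h$ nonzero terms, and $\sum_{j\le d}2^j=2h$. This proves the first bound. The second follows from $\sum_{j>d}2^{-5j}\le h^{-5}$. For a block lower triangular $Z$ only the terms with $j\le0$ occur, and $\sum_{j\le0}2^{j\theta}\le2$.
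\end{proof}

The procedure has no access to the projector $P$ of the next theorem. It is enough that such a projector exists.

\begin{thm}\label{exact}
Suppose that some projector $P$ onto $L$ satisfies $\|P\|_0\le K$ and $\|P\|_6\le K$. Then, for every $T$ admissible in stage 1, the three limits in STEP exist. The matrix $B$ is a projector onto $WL$ with $\|B\|\le176h^4$, and $Q'$ is the orthogonal projector onto $WL$.
\end{thm}

\begin{proof}
\emph{The change of basis.} Put $V=TS$ and $\hP=TPT^{-1}$. Both $\hP$ and $\hQ$ are projectors onto $TL$. We have $\|V\|\,\|V^{-1}\|\le2$, $\|T\|\le\frac32h^3$ and $\|T^{-1}\|\le\frac43$. The matrices $T$ and $T^{-1}$ are block lower triangular, so Lemma \ref{trunc} gives
\begin{equation}\label{condT}
\|T\|_\theta\,\|T^{-1}\|_\theta\le8h^3\qquad(\theta\ge1).
\end{equation}
Since $P$ and $Q$ have the same range, $P-Q=QP(I-Q)$. Therefore $S^{-1}(P-Q)S=\eta\,QP(I-Q)$, while $S^{-1}QS=Q$. Substituting $T=VS^{-1}$, and using \eqref{condT} for the last bound, we obtain
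\begin{equation}\label{three}
\|\hQ\|\le2,\qquad \|\hP-\hQ\|\le2Kh^{-3},\qquad \|\hP\|_6\le8Kh^3 .
\end{equation}

\emph{The truncation.} Write
\[
Y_0-\hP=\tau(\hQ-\hP)-\bigl(\hP-\tau(\hP)\bigr).
\]
By Lemma \ref{trunc} and \eqref{three},
\begin{equation}\label{key}
\|Y_0-\hP\|_\theta\le4Kh^{-2}+8Kh^{-2}=12Kh^{-2}\qquad(\theta=0,1).
\end{equation}
Thus $Y_0$ approximates $\hP$ in both norms. Also $\|Y_0\|_\theta\le4h$, and hence $\|\hP\|_\theta\le4h+1$ for $\theta=0,1$.

\emph{Adapted norms.} For $\theta=0,1$ define the vector norms
\[
|x|_\theta=\|W^\theta\hP x\|+\|W^\theta(I-\hP)x\| .
\]
They satisfy $\|W^\theta x\|\le|x|_\theta\le11h\|W^\theta x\|$. The induced matrix norm $|Z|_\theta$ therefore differs from $\|Z\|_\theta$ by a factor of at most $11h$.

Put $|Z|=\max(|Z|_0,|Z|_1)$. This norm is submultiplicative, and $\hP$, $I-\hP$ and $2\hP-I$ all have norm at most 1. Put $\delta=1/400$. Since $132K/h\le\delta$, bounds \eqref{three} and \eqref{key} give
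\begin{equation}\label{delta}
|Y_0-\hP|\le\delta,\qquad |\hQ-\hP|_0\le\delta .
\end{equation}

\emph{Stage 3.} Put $D_j=Y_j^2-Y_j$. Direct expansion shows that
\[
Y_{j+1}-Y_j=-(2Y_j-I)D_j,\qquad D_{j+1}=D_j^2(4D_j-3I).
\]
For $E=Y_0-\hP$ we have $D_0=\hP E-E(I-\hP)+E^2$, and so $|D_0|\le3\delta$. By induction $4|D_j|\le(12\delta)^{2^j}$, whence $\sum_j|D_j|\le4\delta$. A second induction gives $|Y_j-\hP|\le9\delta$ and $|2Y_j-I|\le2$. Consequently the matrices $Y_j$ converge to a projector $F$, and
\begin{equation}\label{rate3}
|F-\hP|\le9\delta,\qquad |Y_j-F|\le2^{-2^j}.
\end{equation}
Projectors at a distance less than 1 have equal ranks, so $F$ has rank $\dim L$.

\emph{Stage 4.} Put $U=I+(\hP-F)F$. Then $|U-I|\le10\delta$, so $U$ is invertible and $|U^{-1}-I|\le11\delta$. Furthermore $UF=\hP F$ and $U(I-F)=I-F$. Hence
\[
P''=UFU^{-1}=\hP FU^{-1}
\]
is a projector with null space $\Nl(F)$. Its range lies in $TL$ and has the same dimension, so it equals $TL$. Also $|P''|\le(1+9\delta)(1+11\delta)\le2$.

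This formula involves the unknown matrix $\hP$, but stage 4 computes the same projector. Indeed, the range and the null space of $P''$ show that $P''\hQ F=\hQ FP''=\hQ F$. Therefore
\begin{equation}\label{rate4}
(I-\hQ F)^{2^j}=(I-P'')+(P''-\hQ F)^{2^j}.
\end{equation}
By \eqref{delta},
\[
|P''-\hQ F|_0\le|\hP F(U^{-1}-I)|_0+|(\hP-\hQ)F|_0\le12\delta(1+9\delta)<\tfrac12 .
\]
Thus $P'=P''$, and $\|P'\|_1\le11h|P'|\le22h$.

\emph{Stage 5.} The matrix $T^{-1}P'T$ is a projector onto $L$, so $B$ is a projector onto $WL$. By \eqref{condT}, $\|B\|\le8h^3\cdot22h=176h^4$. The nonzero singular values of a projector are at least 1. Hence the nonzero eigenvalues of $\gamma BB^*$ lie in $[\gamma,1]$. It follows that $Q'$ is the orthogonal projector onto $\Rg(B)$ and that
\begin{equation}\label{rate5}
\bigl\|I-(I-\gamma BB^*)^{2^j}-Q'\bigr\|\le\exp(-\gamma2^j).
\end{equation}
\end{proof}

Next we stop the iterations and allow an inexact input. The proof uses Theorem \ref{chol}, which does not depend on this section.

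\begin{thm}\label{finite}
There is an absolute constant $C$ with the following property. Assume the hypothesis of Theorem \ref{exact} and let $0<\xi\le(2^kh)^{-C}$. From any $\widetilde Q$ with $\|\widetilde Q-Q\|\le\xi$, a scheme with $O(\log h+\log\log(1/\xi))$ products computes $Q'$ within $\sqrt\xi$.
\end{thm}

\begin{proof}
Replace $\widetilde Q$ by its Hermitian part, and put $\widetilde H=\widetilde Q+\eta^2(I-\widetilde Q)$. Then
\[
(1-\xi\eta^{-2})S^2\le\widetilde H\le(1+\xi\eta^{-2})S^2 .
\]
Apply Theorem \ref{chol} to $\widetilde H/2$ with $\mu=\eta^2/4$. There are at most $h$ layers. So $O(\log h)$ products give an exactly block lower triangular $T$ with $\frac23I\le T\widetilde HT^*\le2I$. For large $C$ this $T$ is admissible in stage 1 for the exact $Q$. Compute $T^{-1}$ within $\xi$ by means of \eqref{basic}.

Now run each of the iterations in stages 3--5 for
\[
j^*=\bigl\lceil\log_2\bigl(\gamma^{-1}\log_2(1/\xi)\bigr)\bigr\rceil=O(\log h+\log\log(1/\xi))
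\]
loops. Compare this computation with the exact procedure for the exact $Q$ and the same $T$. Use the norm $|\cdot|_0$ in stages 3 and 4 and the spectral norm in stage 5.

By \eqref{rate3}--\eqref{rate5}, stopping an exact iteration causes an error of at most $\xi$. All the exact iterates have norm at most 4, and a loop applies a fixed polynomial of degree at most three. Hence a loop magnifies a perturbation of norm at most 1 by at most an absolute constant $c_0$. A whole iteration magnifies it by at most $c_0^{j^*}=(h\log(1/\xi))^{O(1)}$.

Outside the loops there is a bounded number of products, sums, truncations and changes of norm. Their exact operands have norm $(2^kh)^{O(1)}$, so each of them magnifies such a perturbation by at most $(2^kh)^{O(1)}$.

Altogether every error is at most $(2^kh\log(1/\xi))^{C_1}\xi$ for an absolute constant $C_1$, provided that this quantity is at most 1. For a sufficiently large $C$ it is at most $\sqrt\xi$.
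\end{proof}

The large factor $2^k$ thus affects only the accuracy required from quadratically convergent iterations. It does not enter the condition numbers that govern their initial phase.

\section{Computation of the Triangular Preconditioner}

Stage 1 needs a rough inverse block Cholesky factor. Recursive halving would multiply the logarithm of the number of layers by the logarithm of the condition number. To obtain their sum instead, we combine three familiar devices: a recursion whose branching grows doubly exponentially (cf.\ \cite{Valiant}), a homotopy that supplies initial approximations (cf.\ \cite{PKRK}), and the packing of small products into a large one. The next lemma is a simple form of the last device; see \cite{Strassen} for much stronger related results.

\begin{lem}\label{pack}
One product of order $t^2s$ computes $t^3$ independent products of order $s$.
\end{lem}

\begin{proof}
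Label the pairs of factors $A_{xyz},B_{xyz}$, where $1\le x,y,z\le t$. Form two block matrices whose block rows and columns are indexed by pairs. Place $A_{xyz}$ in position $((x,y),(y,z))$ of the first and $B_{xyz}$ in position $((y,z),(x,z))$ of the second, with zeros elsewhere. Their product has the block $A_{xyz}B_{xyz}$ in position $((x,y),(x,z))$.
\end{proof}

\begin{thm}\label{chol}
Fix $0<\mu\le1/2$ and a partition of $\{1,\dots,n\}$ into $q$ intervals. There is a scheme with $O(\log(q/\mu))$ products that, for every Hermitian $H$ with $\mu I\le H\le I$, computes a block lower triangular $T$ with
$\frac13I\le THT^*\le I$.
\end{thm}

\begin{proof}
We may assume that $n$ is a power of two and that $2\le q\le n$. Otherwise append an identity block to $H$ as one more interval, and at the end keep the leading block of $T$.

\emph{Nested partitions.} Put $e_0=0$ and $e_{\ell+1}=\min(\lfloor5e_\ell/4\rfloor+1,\lceil\log_2q\rceil)$. Let $\nu-1$ be the first index with $e_{\nu-1}=\lceil\log_2q\rceil$. Then $\nu=O(\log\log(4q))$.

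For $\ell<\nu$ let $\cP_\ell$ be the partition into $b_\ell=2^{e_\ell}\ge2^\ell$ equal intervals. Let $\cP_\nu$ be the common refinement of $\cP_{\nu-1}$ and the given partition. For every $\ell<\nu$ the partition $\cP_{\ell+1}$ has at most $\min(2b_\ell^{5/4},4q)$ intervals.

A \emph{round} consists of independent products: for every $\ell<\nu$ and every interval of $\cP_{\ell+1}$, at most one product of order at most $n/b_\ell$. By Lemma \ref{pack} and a direct sum over $\ell$, a round fits into a single product of order
\[
\sum_{\ell<\nu}\bigl\lceil(2b_\ell^{5/4})^{1/3}\bigr\rceil^2\,\frac n{b_\ell}\le7n\sum_{\ell<\nu}b_\ell^{-1/6}=O(n).
\]
Hence a round costs $O(1)$ products of order $n$.

\emph{One level of elimination.} Let $Z$ be positive definite and block diagonal for $\cP_\ell$. For $\cI\in\cP_{\ell+1}$ let $\cJ$ be the set of indices that precede $\cI$ within the same interval of $\cP_\ell$. Let $\Gamma$ be the identity matrix with the blocks $-Z_{\cI\cJ}Z_{\cJ\cJ}^{-1}$ inserted in the positions $(\cI,\cJ)$. Then $\Sigma_\ell(Z)=\Gamma Z\Gamma^*$ is block diagonal for $\cP_{\ell+1}$. Its blocks are the Schur complements
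\[
Z_{\cI\cI}-Z_{\cI\cJ}Z_{\cJ\cJ}^{-1}Z_{\cJ\cI}.
\]
A Schur complement is a partial minimum of a quadratic form. So the map $\Sigma_\ell$ is monotone and positively homogeneous, and $\Sigma_\ell(I)=I$.

Write $Z\approx_\beta Z'$ if $e^{-\beta}Z\le Z'\le e^\beta Z$. Put
\[
\alpha=1/(20\nu),\qquad \zeta=\alpha\mu^{3/2}/(128q).
\]
Suppose that $\frac\mu2I\le Z\le2I$. Form $\widetilde\Gamma$ as we formed $\Gamma$, but with Hermitian approximate inverses $Y$ such that
\begin{equation}\label{acc}
(1-\zeta)Z_{\cJ\cJ}^{-1}\le Y\le Z_{\cJ\cJ}^{-1}.
\end{equation}
There are at most $4q$ block rows, each with an error of at most $4\zeta/\mu$. Hence $\|\widetilde\Gamma-\Gamma\|\le16q\zeta/\mu$. Since $\Sigma_\ell(Z)\ge\frac\mu2I$, every vector $x$ satisfies
\[
\|Z^{1/2}(\widetilde\Gamma-\Gamma)^*x\|\le\tfrac\alpha4\,\|Z^{1/2}\Gamma^*x\| .
\]
Let $Z^+$ be the block diagonal part of $\widetilde\Gamma Z\widetilde\Gamma^*$ for $\cP_{\ell+1}$. We conclude that
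\begin{equation}\label{approx}
\widetilde\Gamma Z\widetilde\Gamma^*\approx_\alpha\Sigma_\ell(Z),\qquad Z^+\approx_\alpha\Sigma_\ell(Z).
\end{equation}

\emph{The homotopy.} Put $g=\mu^{-1/\nu}$ and
\[
Z_{s,0}=(1-g^{-s})H+g^{-s}I\qquad(0\le s\le\nu).
\]
Then $Z_{0,0}=I$, $Z_{s,0}\approx_{\ln g}Z_{s-1,0}$, and $H\le Z_{\nu,0}\le2H$.

For $0\le\ell<\nu$, let task $(s,\ell)$ perform the above elimination on $Z=Z_{s,\ell}$. It computes the inverses \eqref{acc}, the matrix $\widetilde\Gamma_{s,\ell}$, and $Z_{s,\ell+1}=Z^+$. For $s=0$ all these matrices are identities and cost nothing. Induction on $\ell$, based on \eqref{approx}, gives
\[
\mu e^{-\ell\alpha}I\le Z_{s,\ell}\le e^{\ell\alpha}I,\qquad Z_{s,\ell}\approx_{\ln g+2\ell\alpha}Z_{s-1,\ell}.
\]
In particular $\frac\mu2I\le Z_{s,\ell}\le2I$, as was required. Also $Z_{s,\ell}$ and $Z_{s-1,\ell}$ agree within the factor $2g$, and so do their principal submatrices.

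Task $(s,\ell)$ computes each inverse by iteration \eqref{hyper} with $p=2$. It starts from the corresponding inverse of task $(s-1,\ell)$, divided by $2g$. The product of this initial matrix and $Z_{\cJ\cJ}$ has its eigenvalues in $[1/(8g^2),1]$. So the iterates are Hermitian and satisfy \eqref{acc} after $O(\log g+\log\log(1/\zeta))$ loops. Three more rounds produce $\widetilde\Gamma_{s,\ell}$ and $Z_{s,\ell+1}$.

\emph{The count.} Task $(s,\ell)$ depends only on tasks $(s-1,\ell)$ and $(s,\ell-1)$. Tasks with a common value of $s+\ell$ are therefore independent. They have distinct levels $\ell$, so they can share their rounds. There are fewer than $2\nu$ positive values of $s+\ell$. Hence the number of rounds is
\[
O\bigl(\nu\log g+\nu\log\log(1/\zeta)\bigr)=O\bigl(\log(1/\mu)+(\log\log(1/\zeta))^2\bigr)=O(\log(q/\mu)).
\]

\emph{The final scaling.} Put $\Gamma_\ast=\widetilde\Gamma_{\nu,\nu-1}\cdots\widetilde\Gamma_{\nu,0}$ and $Z=Z_{\nu,\nu}$. By \eqref{approx}, $\Gamma_\ast Z_{\nu,0}\Gamma_\ast^*\approx_{0.1}Z$, and so
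\[
\tfrac12e^{-0.1}Z\le\Gamma_\ast H\Gamma_\ast^*\le e^{0.1}Z .
\]
Iterate $\Theta\leftarrow\Theta(3I-\Theta Z\Theta)/2$, starting from $\Theta=I/2$. The iterates are polynomials in $Z$, and thus are block diagonal. A loop maps an eigenvalue $x\in(0,1]$ of $\Theta Z^{1/2}$ to $x(3-x^2)/2\in[x,1]$, which is at least $1.05x$ as long as $x^2\le0.9$. So $O(\log(1/\mu))$ loops give $0.9I\le\Theta Z\Theta\le I$. Since $0.45e^{-0.2}>1/3$, the matrix $T=e^{-0.05}\Theta\Gamma_\ast$ has the required properties.
\end{proof}

\section{Computational Cost}

\begin{thm}\label{main}
Let $\kappa\ge2$ and $0<\epsilon\le1/4$, and let $M$ and $N$ be positive diagonal matrices with condition numbers at most $\omega$. There is a scheme with
\[
O\bigl(\log\kappa+\log\log(\omega/\epsilon)\bigr)
\]
products that computes $A^\dag_{MN}$ within $\epsilon$ for every $A$ satisfying \eqref{class}. The implied constant is absolute.
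\end{thm}

\begin{proof}
Let $P=AA^\dag_{MN}$. From $MP=P^*M$ and \eqref{W} we obtain
\[
W^{10}PW^{-10}=\Delta^{-2}P^*\Delta^2 .
\]
Thus $\|P\|_0\le2\kappa\le K$ and $\|P\|_{10}\le2^{10}\cdot2\kappa=K$. The function $z\mapsto W^zPW^{-z}$ is entire, and its norm depends only on the real part of $z$. By Hadamard's three-lines theorem,
\[
\|P\|_\theta\le K\qquad(0\le\theta\le10).
\]
For $j=0,\dots,4$ the projector $W^jPW^{-j}$ onto $W^j\Rg(A)$ therefore satisfies the hypothesis of Theorem \ref{exact}. This justifies all five calls of STEP.

Put $\xi=(\epsilon/(\kappa\omega))^{C'}$ for a large absolute constant $C'$. Since $h=O(\kappa+\log\omega)$ and $2^k\le\omega$, we can ensure that $\xi^{1/32}\le(2^kh)^{-C}$. By \eqref{basic} we compute $A^\dag$, and hence $AA^\dag$, within $\xi$. Five applications of Theorem \ref{finite} give $Q_5$ within $\xi^{1/32}$.

The projector $\Delta Q_5\Delta^{-1}$ has norm at most 32. The analysis of stage 5 therefore applies to it and gives $\Pi$ within $\xi^{1/64}$. Then \eqref{final} gives $P$ within $\sqrt\omega\,\xi^{1/64}$.

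Compute $P^\circ$ in the same way from $I-A^\dag A$ and $N$. Now \eqref{reduce} gives $A^\dag_{MN}$ within $O(\kappa^2\sqrt\omega\,\xi^{1/64})$, which is at most $\epsilon$ for large $C'$. The computation has a bounded number of parts, and each of them uses
\[
O(\log h+\log\log(1/\xi))=O(\log\kappa+\log\log(\omega/\epsilon))
\]
products.
\end{proof}

The algorithm also shows that weights do little harm to sparse approximate inverses. The classical decay bound of \cite{DMS}, applied to the normal equations, would give a bandwidth that grows as a power of $\omega$.

\begin{cor}
Under the assumptions of Theorem \ref{main}, let $A$ be square with $A_{rs}=0$ for $|r-s|>b$. Then $A^\dag_{MN}$ is within $\epsilon$ of a matrix of bandwidth $b\,(\kappa\ln(\omega/\epsilon))^{O(1)}$.
\end{cor}

\begin{proof}
Keep the original labels of all indices and undo the packing of Lemma \ref{pack}. The indices appended in Section 4 stay uncoupled from the others and can be ignored. Between products, our scheme only adds matrices, takes conjugate transposes, rescales or deletes entries, and introduces diagonal matrices. None of these operations increases the bandwidth. A product, or a round of independent products, at most doubles it.
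\end{proof}

\section{A Matching Lower Bound}

Our example has a null vector that decays geometrically. The weights magnify its distant tail, and so they couple coordinates that are about $\kappa\ln\omega$ positions apart.

\begin{thm}\label{lower}
Let $\kappa\ge12$, $\omega\ge1$ and $0<\epsilon<1/16$. There are a dimension $n\le\frac\kappa3\ln\frac\omega{4\epsilon}$ and diagonal weights $M=I_{n-1}$ and $N$, the latter with condition number $\omega$, for which the following holds. If a scheme with $c$ products computes $A^\dag_{MN}$ within $\epsilon$ for all $A\in\mathbb C^{(n-1)\times n}$ satisfying \eqref{class}, then
\[
c\ge\log_2\kappa+\log_2\ln\frac\omega{4\epsilon}-6 .
\]
\end{thm}

\begin{proof}
Put $\rho=1-6/\kappa\ge1/2$, so that $6/\kappa\le\ln(1/\rho)\le12/\kappa$. Let $r$ be the largest even integer with $\omega\rho^r>4\epsilon$. Then
\begin{equation}\label{r}
r\ge2,\qquad \omega\rho^r\le16\epsilon<1,\qquad
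\frac\kappa{12}\ln\frac\omega{4\epsilon}-2\le r\le\frac\kappa6\ln\frac\omega{4\epsilon}.
\end{equation}
Take $n=2r$ and $N=I_r\oplus\omega I_r$. For $|z|=1$ define the bidiagonal matrix $A=A(z)$ by
\[
(Ax)_j=\tfrac12(x_j-\rho zx_{j-1}),\qquad j=1,\dots,2r-1,
\]
where $x=(x_0,\dots,x_{2r-1})^T$. Clearly $\|A\|\le1$. Forward substitution with $x_0=0$ defines a right inverse $R$ with $\|R\|\le2/(1-\rho)=\kappa/3$.

Let $u\in\mathbb C^r$ be the vector $(1,\rho z,\dots,(\rho z)^{r-1})^T$ divided by its norm. The null space of $A$ is spanned by $v=(u,\rho^rz^ru)$. By \eqref{r}, $\|v\|\le\sqrt2$, $\|Nv\|\le\sqrt2$ and $1\le v^*Nv\le2$. Hence the projector
\[
P^\circ=\frac{vv^*N}{v^*Nv}
\]
has norm at most 2. The matrix $X=(I-P^\circ)R$ satisfies $AX=I$ and $XA=I-P^\circ$. So $X=A^\dag_{MN}$ and $\|X\|\le\kappa$. Thus every $A(z)$ satisfies \eqref{class}.

Obtain a unit vector $w$ from $u$ by replacing the last $r/2$ entries by zeros and normalizing. Then $|w^*u|^2\ge1/2$, and this number does not depend on $z$. Therefore
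\[
f(z)=(w,0)^*(I-XA)(0,w)=\beta z^{-r},\qquad
\beta=\frac{\omega\rho^r\,|w^*u|^2}{v^*Nv}\ge\frac{\omega\rho^r}4>\epsilon,
\]
where $\beta$ is a constant.

Define $\widetilde f(z)$ in the same way from the output $\widetilde X$ of the scheme. Then $|f-\widetilde f|\le\epsilon$ on the unit circle. The entries of $\widetilde X$ are polynomials of degree at most $2^c$ in the real and imaginary parts of the entries of $A$. So $\widetilde f$ is a Laurent polynomial in $z$ whose exponents are at most $2^c+1+(r/2-1)$ in absolute value.

If $2^c<r/2$, then the Fourier coefficient of $f-\widetilde f$ at $z^{-r}$ equals $\beta>\epsilon$, which is impossible. Hence, by \eqref{r},
\[
2^c\ge\frac r2\ge\frac{r+2}4\ge\frac\kappa{48}\ln\frac\omega{4\epsilon}.
\qedhere
\]
\end{proof}

\section{Concluding comments}

A better factorization of the hyperpower loop, such as that of \cite{PSZ}, saves a constant factor. For the Moore--Penrose inverse with diagonal weights an exponential saving in $\omega$ is available. Theorems \ref{main} and \ref{lower} show that only a constant factor then remains, for bounds that are uniform in the dimension. Theorem \ref{main} extends to Hermitian positive definite weights whose spectral decompositions are given, since the unitary changes of basis take four more products.

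Our results concern exact arithmetic. We have not tried to reduce the constants, which are large, and we report no numerical tests. The algorithm computes intermediate matrices within a power of $\epsilon/(\kappa\omega)$, and we make no claim about its stability in fixed precision. Two questions remain open: the best constant in Theorem \ref{main}, and whether its bound can be attained with a working precision independent of the weights when $\chi(A)$ is moderate.

\end{document}
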